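# Adaptive Virtual Stake, Superlinear Selection, and the Limits of the Type–Stake Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A virtual-stake policy draws the winner of each round with probability proportional to the $\gamma$-th power of a mix of capability type and accumulated stake. Ferraioli, Penna, Schneider and Ventre showed that, for $\gamma=1$, two regimes of time-varying mixes end in stake-proportional or in type-proportional selection. We determine how far this dichotomy extends when the mix may depend on the whole history. We work in their full-participation, winner-take-all environment, with distinct types.

First, we characterize the limiting stake shares that a policy can guarantee with probability one. For $\gamma=1$ only the type-proportional limit can be guaranteed. For every $\gamma>1$ there is a continuum of such limits, but adaptivity has bounded power. Relative to the type-only lottery, a guaranteed limit changes the odds between any two players other than the best one by a factor of at most $(\gamma/(\gamma-1))^\gamma$. This constant is optimal. A version of the bound also covers policies whose shares do not converge.

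Second, for $\gamma>1$ we characterize the limits that can occur with positive probability. They include equal shares among the top $k$ types, for every $k$. Feedback on the single mixing weight reaches this outcome with probability arbitrarily close to one from a suitable initial profile. From large equal stakes, no policy reaches it with probability above $1/k!+o(1)$.

## 1 Introduction

A protocol that pays its most capable participants also makes them its largest stakeholders. One proposed remedy is *virtual stake*. Each participant is scored by a weighted average of her capability and her stake, and a lottery on the scores selects the winner. A designer can then hope to manage concentration by moving the weight.

Ferraioli et al. [5] give evidence against this hope. A fixed weight below one lets an initial imbalance persist, whether the lottery is linear in the scores ($\gamma=1$) or superlinear ($\gamma>1$). For the linear lottery they also treat two regimes of time-varying weights, and show that each degenerates to selection by stake alone or by type alone. They conclude that adapting the weight cannot reconcile merit with decentralization.

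Their theorems leave open the weights between the two regimes, and they do not treat time-varying weights when $\gamma>1$. We study all history-dependent weights. The answer depends on whether the designer needs an outcome to be certain or only possible.

*Our contributions.* All results assume full participation, distinct types, and one token per round paid to the winner. Let $p$ be the type-only lottery, with $p_i\propto\tau_i^\gamma$.

**Guaranteed limits.** For $\gamma=1$, the only share vector that can be an almost sure limit is $p$ (Proposition 1). For $\gamma>1$ this rigidity fails. The almost sure limits form an explicit family indexed by the probability measures on $[0,1]$, and each can be reached from every initial profile (Theorem 1).

**A sharp limit on adaptivity.** For $\gamma>1$, every guaranteed limit $x$ satisfies
$$\frac{x_i/p_i}{x_j/p_j}\le C_\gamma:=\Big(\frac{\gamma}{\gamma-1}\Big)^{\gamma}$$
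for any two players $i,j$ with positive shares other than the best player. The constant cannot be lowered (Theorem 2). It equals $4$ at $\gamma=2$ and decreases to $e$. Thus adaptivity can move stake to the best player, but it can reshape the rest of the distribution only by a constant factor. For $\gamma\ge2$, policies that guarantee a Nakamoto index of at least two can therefore lose an unbounded factor in regret against a lottery on the top three types (Corollary 1).

**Unstable limits.** For $\gamma>1$ we characterize the limits that can have positive probability (Theorem 3). A deterministic feedback rule can make the shares converge to the uniform distribution on any chosen set of players, although every fixed weight below one ends in monopoly. This works with high probability from a suitable initial profile. If the $k$ chosen players start with equal stake $s$, no rule succeeds with probability above $1/k!+e^{-\Omega(s)}$ (Theorem 4).

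The formal theorems of [5] are not contradicted. For $\gamma>1$, their broader conclusion fails as a statement about possible outcomes, and holds in a sharp quantitative form as a statement about guarantees.

## 2 Related Work

*Virtual stake and stake dynamics.* Virtual stake comes from Minotaur [6], and our model is the full-participation environment of [5]. The closest results are Theorems 1 and 2 of [5], on fixed weights, and its Proposition 3 and Theorem 3. The latter two assume $\gamma=1$ and, respectively, $\inf_t(1-\alpha_t)>0$ or $(1-\alpha_t)S^{(t)}\to0$. Roşu and Saleh [12] and Fanti et al. [4] study stake-proportional selection. Bahrani et al. [1] bound the speed of concentration under heterogeneous rewards.

*Nonlinear urns.* Suppose that a color drawn $m$ times so far has weight $F_i(m)$, with $\sum_m1/F_i(m)<\infty$ for every color $i$. Rubin's theorem says that almost surely one color is drawn in all but finitely many rounds [3; 8, Theorem 2.2]. This applies to every fixed weight below one when $\gamma>1$. We borrow Rubin's exponential clocks in Theorem 4. More generally, urns with a fixed rule can converge to stable fixed points and, under a noise condition, avoid unstable ones [10, 11].

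Gottfried and Grosskinsky [9] study a related urn in which a fixed fraction of each reward is paid as wages. They find unstable fixed points near the uniform distributions on subsets. Their critical wage fraction for two symmetric agents, $1-1/\gamma$ in our notation, is also the extremal weight in Theorem 2. Their parameter is constant, whereas ours is a control.

*Controlled dynamics.* Franchini [7] discusses steering a two-color urn by designing its urn function. Here the designer has one scalar and must steer $n$ shares. The convexity argument in Lemma 3 is standard for set-valued stochastic approximation [2], and our stabilizing rule is an explicit instance of pole placement [13]. We know of no earlier characterization of the limits of adaptive virtual stake, or of the constant in Theorem 2.

## 3 Model and Preliminaries

There are $n\ge2$ players with types $\tau_1>\dots>\tau_n\ge1$. At the start of round $t\ge1$, player $i$ holds stake $\sigma_i^{(t)}>0$. The total stake is $S^{(t)}$ and the share vector is $x^{(t)}=\sigma^{(t)}/S^{(t)}$. An exponent $\gamma\ge1$ is fixed.

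**Definition 1** (Adaptive policy). In each round the policy chooses $\alpha_t\in[0,1]$ as a function of the history and of its own random coins. Player $i$ has score $z_i^{(t)}=\alpha_t\tau_i+(1-\alpha_t)\sigma_i^{(t)}$ and wins with probability proportional to $(z_i^{(t)})^\gamma$. The winner receives one token.

We write
$$\rho_i=\frac{\tau_i}{\tau_1},\qquad y_i^{(t)}=\frac{\sigma_i^{(t)}}{\sigma_1^{(t)}},\qquad p_i=\frac{\rho_i^\gamma}{\sum_j\rho_j^\gamma}.$$
The *Nakamoto index* is the least number of players who together hold more than half of the stake. The *regret* of a share vector is $\mathrm{Reg}(x)=\sum_ix_i(\tau_1-\tau_i)$. Up to $o(1)$, $\mathrm{Reg}(x^{(t)})$ is the gap between $\tau_1$ and the average type of the winners so far.

*Changing the unit of stake.* Fix $c>0$. The map $\lambda\mapsto\alpha=\lambda c/(\lambda c+(1-\lambda)\tau_1)$ is a bijection of $[0,1]$. It makes the scores proportional to $\lambda\rho_i+(1-\lambda)\sigma_i/c$. We call $\lambda$ the *weight in unit $c$*. For a probability measure $\nu$ on $[0,1]$, define
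$$G_i(u)=\int\big(\lambda\rho_i+(1-\lambda)u\big)^\gamma\,d\nu(\lambda),\qquad u\ge0 .$$
Note that $G_1(1)=1$. We write $\delta_\lambda$ for the point mass at $\lambda$.

**Lemma 1.** *In any round, and for any $c>0$ and $\nu$, a policy can make the winning probabilities proportional to $G_i(\sigma_i/c)$. It needs no randomization if $\nu$ is a point mass.*

We then say that the policy *plays $\nu$ in unit $c$*.

**Lemma 2.** *Let $\gamma>1$ and $j\ge2$. The equation $G_j(u)=u$ has exactly one root $\ell_j(\nu)$ in $[0,1)$, and $\ell_j(\nu)\le\rho_j^\gamma$. On $[0,1)$, we have $G_j(u)>u$ below this root and $G_j(u)<u$ above it. If $\nu\notin\{\delta_0,\delta_1\}$, there is exactly one other root, and it exceeds $1$.*

**Definition 2** (Sustainable shares). A share vector $x$ is *sustainable* if one of the following holds:

1. $x$ is uniform on a nonempty set of players;
2. $x$ is positive, and there is $\nu\ne\delta_0$ with $G_j(x_j/x_1)=x_j/x_1$ for every $j$.

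Each $\nu\notin\{\delta_0,\delta_1\}$ thus gives $2^{n-1}$ sustainable vectors, one for each choice of roots.

**Lemma 3.** *Let $\gamma>1$. If, under some policy and initial profile, $x^{(t)}\to x$ with positive probability, then $x$ is sustainable.*

The next lemma shows that a large lead of a better type is hard to undo. Let $L$ be the event that $\limsup_ty_j^{(t)}<1$ for all $j\ge2$. Let $L_0\subseteq L$ be the event that $y_j^{(t)}\le\rho_2$ for all $j\ge2$ and all large $t$.

**Lemma 4.** *Let $\gamma>1$, $i<j$ and $\tau_j/\tau_i\le\theta<1$. There is $\eta=\eta(\theta,\gamma)>0$ with the following property. Under any policy, after any history with $D=\theta\sigma_i-\sigma_j\ge0$, the probability that $\sigma_j>\theta\sigma_i$ in some later round is at most $e^{-\eta D}$. Consequently, $\Pr[L_0]>0$ for every policy and initial profile.*

All proofs are in the appendix.

## 4 On Limits That Can Be Guaranteed

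A share vector $x$ is a *guaranteed limit* if $x^{(t)}\to x$ almost surely under some policy and some initial profile. We begin with the linear lottery.

**Proposition 1.** *For $\gamma=1$, the only guaranteed limit is $p$.*

### 4.1 Superlinear Selection

**Theorem 1.** *Let $\gamma>1$. The following are equivalent.*

1. *$x$ is a guaranteed limit.*
2. *$x$ is sustainable and $x_1>x_j$ for all $j\ge2$.*
3. *$x\propto(1,\ell_2(\nu),\dots,\ell_n(\nu))$ for some probability measure $\nu$ on $[0,1]$.*

*In this case a single policy makes $x$ the almost sure limit from every initial profile. It is deterministic if $\nu$ is a point mass.*

*Proof idea.* The policy plays $\nu$ in unit $\sigma_1$ while player 1 is far enough ahead, and uses types only otherwise. In this unit the ratios $y_j$ decouple, and each drifts to its lower root. ∎

As $\lambda$ goes from $1$ to $0$, the measure $\delta_\lambda$ moves the limit continuously from $p$ to a monopoly of player 1. So a deterministic policy can guarantee the best player any share in $[p_1,1]$, however poor she is at the start.

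### 4.2 A Sharp Bound on Adaptivity

The next theorem limits what these policies can do for the other players. It does not assume that the shares converge.

**Theorem 2.** *Let $\gamma>1$ and $C_\gamma=(\gamma/(\gamma-1))^\gamma$. For every policy and initial profile, almost surely on $L$, all probability vectors $a,b$ on $\{2,\dots,n\}$ satisfy*
$$\liminf_{t\to\infty}\Big(\sum_{j\ge2}a_j\frac{x_j^{(t)}}{p_j}-C_\gamma\sum_{j\ge2}b_j\frac{x_j^{(t)}}{p_j}\Big)\le0 .$$
*In particular, every guaranteed limit satisfies $x_i/p_i\le C_\gamma\,x_j/p_j$ for all $i,j\ge2$. No smaller constant works for all type vectors, even with three players and deterministic policies.*

*Proof idea.* Let $\lambda_t$ be the weight in unit $\sigma_1^{(t)}$, and let $A$ be a suitable time average of $\lambda_t^\gamma$. The same time average of $y_j/\rho_j^\gamma$ lies between $A$ and $C_\gamma A$, for every $j\ge2$ at once. The upper bound comes from a potential function with derivative $1/(1-y^{1-1/\gamma})$. ∎

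Since $L$ has positive probability, every almost sure guarantee must respect this bound. This has a cost in efficiency.

**Corollary 1.** *Let $\gamma>1$. Suppose that a policy, from some initial profile, almost surely keeps the Nakamoto index at least $2$ in all but finitely many rounds. Then, with positive probability,*
$$\limsup_t\mathrm{Reg}(x^{(t)})\ \ge\ \frac{\mathrm{Reg}(p)}{2C_\gamma(1-p_1)} .$$
*Moreover, for every $\varepsilon\in(0,1/4)$ there is a type vector with the following two properties. The uniform distribution on the top three types has regret at most $2\varepsilon\tau_1$. For every $\gamma\ge2$, every policy as above has $\limsup_t\mathrm{Reg}(x^{(t)})\ge\tau_1/32$ with positive probability.*

The uniform distribution on three players has Nakamoto index $2$. The second statement therefore gives an unbounded gap that raising $\gamma$ does not close. For a simpler instance, fix $\gamma>1$ and let $\tau_i=n+1-i$. Then $\mathrm{Reg}(p)\sim n/(\gamma+2)$, so the first bound is $\Omega(n)$, while the top three have regret $1$.

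## 5 On Limits That Are Possible

The bound of Theorem 2 is conditional on $L$. We now show that a policy can escape it by keeping the best player from taking the lead.

### 5.1 Stabilizing Many Shares with One Weight

**Theorem 3.** *Let $\gamma>1$ and let $x$ be sustainable. There is a nonempty open set $O$ of share vectors with the following property. For every $\varepsilon>0$, there are a policy and a number $S_0$ such that*
$$\Pr[x^{(t)}\to x]\ge1-\varepsilon\qquad\text{whenever }x^{(1)}\in O\text{ and }S^{(1)}\ge S_0 .$$
*From an arbitrary initial profile, some policy achieves $x^{(t)}\to x$ with positive probability. These policies are deterministic if $x$ is uniform on a set of players or is sustained by a point mass.*

Together with Lemma 3, this shows that the possible limits are exactly the sustainable vectors. In particular, adaptive virtual stake can converge to the same shares as a uniform lottery on the top $k$ types.

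*Proof idea.* Each player at an upper root tends to drift away from it, and we have only one control. However, distinct types force distinct rates of drift. We can therefore choose as the unit of stake a signed linear combination of the stakes that makes the linearized winner map nilpotent. Uniform vectors are reached by moving slowly along a curve of such stabilized points. ∎

**Example 1.** Let $\gamma=2$ and $\tau=(50,33,12)$. The vector $x=(100,121,144)/365$ is sustained by $\nu=\delta_{1/5}$. Near $x$, the rule in the proof is
$$\frac{\alpha_t}{1-\alpha_t}=\frac{\sigma_1^{(t)}-2\sigma_2^{(t)}+\sigma_3^{(t)}}{4}.$$
At stakes proportional to $(100,121,144)$ the scores are proportional to $(10,11,12)$, so the winning probabilities equal the shares. From nearby shares and a large total stake, this rule converges to $x$ with high probability.

### 5.2 Equal Initial Stakes

In Example 1 the better types are the poorer ones. Maintaining such an order requires either a designed initial profile or luck.

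**Theorem 4.** *Let $\gamma>1$, and let $U$ be a set of $k\ge2$ players who all start with stake $s$. Under every policy, the shares converge to the uniform distribution on $U$ with probability at most*
$$\frac1{k!}+(k-1)e^{-\eta's},$$
*where $\eta'>0$ depends only on $\gamma$ and the types. For $n=k=2$, the best achievable probability tends to $1/2$ as $s\to\infty$.*

*Proof idea.* Give each player a private sequence of exponential clocks. The players of $U$ have independent, identically distributed total clock times. Except with exponentially small probability, success forces these totals into one particular order, whatever the policy does. ∎

## 6 Conclusions

The table summarizes what an adaptive weight can achieve under full participation and distinct types.

| Question | Exponent | Answer | Result |
|---|---|---|---|
| Guaranteed limits | $\gamma=1$ | only $p$ | Prop. 1 |
| Guaranteed limits | $\gamma>1$ | sustainable, with player 1 strictly richest | Thm 1 |
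| Their distortion of $p$ among players $2,\dots,n$ | $\gamma>1$ | at most $C_\gamma$, tight | Thm 2 |
| Possible limits | $\gamma>1$ | all sustainable vectors | Lemma 3, Thm 3 |
| Uniform on $k$ players, from large equal stakes | $\gamma>1$ | probability at most $1/k!+o(1)$ | Thm 4 |

We have not determined the optimal probability in Theorem 4 for $k\ge3$, or how the initial stake required in Theorem 3 grows with $n$. It would also be interesting to learn which limits survive when players may abstain, as in the participation game of [5].

## A Proofs

Let $w^{(t)}$ be the conditional law of the winner of round $t$. For an arbitrary policy we condition on the past and on $\alpha_t$. For the policies that we construct we condition on the past only, so that Lemma 1 describes $w^{(t)}$. In both cases, the strong law for bounded martingale differences gives
$$\sigma_i^{(t)}=\sum_{s<t}w_i^{(s)}+o(t)\qquad\text{almost surely.}\tag{1}$$
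We omit the round index when it is clear.

### A.1 Proofs of Lemmas 1–4

*Proof of Lemma 1.* Let $Z(\lambda)=\sum_j(\lambda\rho_j+(1-\lambda)\sigma_j/c)^\gamma$. Draw $\lambda$ from the law proportional to $Z(\lambda)\,d\nu(\lambda)$, and use weight $\lambda$ in unit $c$. Player $i$ then wins with probability $G_i(\sigma_i/c)/\int Z\,d\nu$. ∎

*Proof of Lemma 2.* The function $G_j(u)-u$ is convex and nonnegative at $0$. It is negative on $[\rho_j,1)$, because $G_j(u)\le u^\gamma$ there. This gives a unique root $\ell_j$ in $[0,1)$ with the stated signs. Since $\ell_j<\rho_j$, we have $\ell_j=G_j(\ell_j)\le\rho_j^\gamma$.

If $\nu\ne\delta_0$, then $G_j(1)<1$. If $\nu\ne\delta_1$, then $G_j$ grows superlinearly. When both hold, convexity gives exactly one more root, and it exceeds $1$. ∎

*Proof of Lemma 3.* Let $\lambda_t$ be the weight in unit $S^{(t)}$. Then $w^{(t)}=w(\lambda_t,x^{(t)})$, where $w_i(\lambda,x)\propto(\lambda\rho_i+(1-\lambda)x_i)^\gamma$. The map $w$ is uniformly continuous on the product of $[0,1]$ and the simplex.

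Take a path on which (1) holds and $x^{(t)}\to x$. Then $x$ is a limit of averages of the vectors $w(\lambda_t,x)$. So $x$ lies in the convex hull of the compact curve $\{w(\lambda,x):\lambda\in[0,1]\}$. Hence there are finitely many $m_l>0$ and $\lambda_l\in[0,1]$ with
$$x_i=\sum_lm_l\big(\lambda_l\rho_i+(1-\lambda_l)x_i\big)^\gamma\qquad\text{for all }i.$$

If every $\lambda_l$ is $0$, then $x_i=(\sum_l m_l)x_i^\gamma$, so $x$ is uniform on its support. Otherwise $x$ is positive. Put $c_l=\lambda_l+(1-\lambda_l)x_1$, and let $\nu$ give mass $m_lc_l^\gamma/x_1$ to the point $\lambda_l/c_l$. The displayed equation becomes $x_i/x_1=G_i(x_i/x_1)$. The case $i=1$ says that $\nu$ has total mass one, and $\nu\ne\delta_0$. ∎

*Proof of Lemma 4.* While $D=\theta\sigma_i-\sigma_j\ge0$, we have $z_j\le\theta z_i$, and so $w_j\le\theta^\gamma w_i$. In such a round, the conditional expectation of $e^{-\eta\Delta D}-1$ is
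$$w_i(e^{-\eta\theta}-1)+w_j(e^\eta-1)\le w_i\big(e^{-\eta\theta}-1+\theta^\gamma(e^\eta-1)\big).$$
The bracket vanishes at $\eta=0$, where its derivative is $\theta^\gamma-\theta<0$. Fix $\eta>0$ that makes it negative. Then $e^{-\eta D}$, stopped when $D$ first becomes negative, is a nonnegative supermartingale. It exceeds $1$ upon stopping, so the maximal inequality gives the first claim.

For every $m$, player 1 wins the first $m$ rounds with positive probability. Apply the first claim at that point, with $i=1$ and $\theta=\rho_2$. For large $m$ the $n-1$ failure probabilities sum to less than one, so $\Pr[L_0]>0$. ∎

### A.2 Proof of Proposition 1

The policy $\alpha_t\equiv1$ guarantees $p$. Conversely, suppose that $x\ne p$ is guaranteed, and choose $i$ with $x_i>p_i$.

For $\gamma=1$, we have $w^{(t)}=\pi_tp+(1-\pi_t)x^{(t)}$ for some $\pi_t\in[0,1]$. Hence the conditional drift of $x_i^{(t)}$ is $\pi_t(p_i-x_i^{(t)})/(S^{(t)}+1)$. Let $V_t=\big((x_i^{(t)}-p_i)^+\big)^2$. Each step changes $x_i^{(t)}$ by at most $1/(S^{(t)}+1)\le1/t$. Taylor's inequality therefore bounds the conditional drift of $V_t$ above by $1/t^2$.

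Condition on the event that $i$ loses the first $m$ rounds, which has positive probability. For large $m$ we then have $V_{m+1}=0$, and so $\mathbb E[V_t]\le1/m$ for all $t>m$. Letting $t\to\infty$ gives $(x_i-p_i)^2\le1/m$ for all large $m$, a contradiction. ∎

### A.3 Proof of Theorem 1

We first record a drift lemma. Write $\omega_t=w_1^{(t)}/\sigma_1^{(t)}$ and $g_j^{(t)}=w_j^{(t)}/w_1^{(t)}$.

**Lemma 5.** *Let $F$ be twice continuously differentiable on $[0,\infty)$, and let $j\ge2$. Almost surely on $L$, we have $\sum_t\omega_t=\infty$, and*
$$F(y_j^{(t)})-\sum_{s<t}\omega_sF'(y_j^{(s)})\big(g_j^{(s)}-y_j^{(s)}\big)$$
*converges to a finite limit.*

*Proof.* Call a round *good* if player 1 has the largest stake at its start. On $L$, all but finitely many rounds are good.

In a good round, $S/n\le\sigma_1\le S$ and $w_1\ge1/n$. Hence $\omega_t\ge1/(nS^{(t)})$, and the sum diverges on $L$. Also $|\Delta y_j|\le n/S$, and the conditional mean of $\Delta y_j$ is
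$$\frac{w_j}{\sigma_1}-\frac{w_1y_j}{\sigma_1+1}=\omega_t(g_j-y_j)+O(S^{-2}).$$
So in a good round, $\Delta F(y_j)$ is the sum of $\omega_tF'(y_j)(g_j-y_j)$, an error $O(S^{-2})$, and a martingale difference of size $O(S^{-1})$. The errors are summable. The martingale differences from good rounds form an $L^2$-bounded martingale, which converges almost surely. ∎

*Proof of Theorem 1.* Statement 1 implies statement 2 by Lemma 3 and $\Pr[L_0]>0$. Statement 2 implies statement 3 by Lemma 2. The only uniform vector satisfying statement 2 is the monopoly of player 1, which corresponds to $\nu=\delta_0$.

Now fix $\nu$ and consider the following policy. If $y_j\le\rho_2$ for all $j\ge2$, play $\nu$ in unit $\sigma_1$. Otherwise set $\alpha_t=1$.

In both cases $w_j\le\rho_2^\gamma w_1$ for all $j\ge2$, and hence $w_1\ge1/n$. By (1), almost surely $\limsup_ty_j^{(t)}\le\rho_2^\gamma<\rho_2$. Thus $L_0$ holds almost surely, and eventually $g_j=G_j(y_j)$.

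Apply Lemma 5 with $F(u)=(u-\ell_j)^2$. By Lemma 2, the terms of the series are eventually nonpositive. Since $F(y_j^{(t)})$ is bounded, the series converges, and so $F(y_j^{(t)})$ converges too.

Suppose that its limit is positive. Then $y_j^{(t)}$ eventually stays in a compact subset of $[0,\rho_2]\setminus\{\ell_j\}$. On this set, $F'(u)(G_j(u)-u)$ is at most a negative constant. As $\sum_t\omega_t=\infty$, the series diverges, a contradiction. Hence $y_j^{(t)}\to\ell_j$ for every $j\ge2$. ∎

### A.4 Proof of Theorem 2

Let $h(y)=1/(1-y^{1-1/\gamma})$ for $y\in[0,1)$. We claim that, for all $\lambda,\rho\in[0,1]$,
$$h(y)\Big(\big(\lambda\rho+(1-\lambda)y\big)^\gamma-y\Big)\le C_\gamma(\lambda\rho)^\gamma-y.\tag{2}$$
The case $y=0$ is immediate. Otherwise put $m=\lambda\rho$ and $\vartheta=y^{1-1/\gamma}$. Since $m\le\lambda$, we have $\lambda\rho+(1-\lambda)y\le y+m(1-y)$. By convexity,
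$$\big(y+m(1-y)\big)^\gamma\le\vartheta^{1-\gamma}y^\gamma+(1-\vartheta)^{1-\gamma}m^\gamma(1-y)^\gamma .$$
The first term on the right equals $\vartheta y$. Subtracting $y$ and dividing by $1-\vartheta$ bounds the left side of (2) by
$$-y+\Big(\frac{1-y}{1-\vartheta}\Big)^\gamma m^\gamma .$$
By concavity, $\vartheta\le1-(1-1/\gamma)(1-y)$. This proves (2).

*Time averages.* Let $\lambda_t$ be the weight in unit $\sigma_1^{(t)}$, so that $g_j=(\lambda_t\rho_j+(1-\lambda_t)y_j)^\gamma$. Fix a path in $L$ on which Lemma 5 holds for every $j\geq 2$ and every polynomial $F$ with rational coefficients. This excludes only a null set. Choose $t_0$ and $\theta<1$ such that $y_j^{(t)}\le\theta$ for all $j\ge2$ and $t\ge t_0$. Write
$$\langle f\rangle_t=\frac{\sum_{s=t_0}^t\omega_sf^{(s)}}{\sum_{s=t_0}^t\omega_s}.$$

Lemma 5 gives $\langle q(y_j)(g_j-y_j)\rangle_t\to0$ for every polynomial $q$ with rational coefficients. Since $|g_j-y_j|\le1$ from round $t_0$ on, uniform approximation extends this to every continuous $q$ on $[0,\theta]$.

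Let $A_t=\langle\lambda^\gamma\rangle_t$. First take $q=1$ and use $g_j\ge(\lambda_t\rho_j)^\gamma$. Then take $q=h$ and use (2). We obtain
$$A_t-o(1)\le\langle y_j/\rho_j^\gamma\rangle_t\le C_\gamma A_t+o(1)\qquad\text{for all }j\ge2 .$$

Hence the time average of $\sum_j(a_j-C_\gamma b_j)y_j/\rho_j^\gamma$ is at most $o(1)$. Since $\sum_t\omega_t=\infty$, the lower limit of this quantity is at most $0$. Finally, $x_j/p_j=(x_1/p_1)\,y_j/\rho_j^\gamma$, and the common factor $x_1/p_1$ is positive and bounded. This proves the inequality. For a guaranteed limit, use $\Pr[L]>0$ and let $a$ and $b$ be point masses.

*Optimality.* Let $n=3$ and $\nu=\delta_\lambda$ with $\lambda=1-1/\gamma$. By Theorem 1, a deterministic policy guarantees a limit with
$$\frac{x_2/p_2}{x_3/p_3}=\frac{v_2}{v_3},\qquad v_j=\frac{\ell_j}{\rho_j^\gamma}\in(0,1].$$
As $\rho_2\to1$, every limit point of $\ell_2$ solves $u=(\lambda+(1-\lambda)u)^\gamma$. The right side is strictly convex and tangent to the diagonal at $u=1$. Therefore $\ell_2\to1$ and $v_2\to1$.

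As $\rho_3\to0$, the identity $v_3=(\lambda+(1-\lambda)\rho_3^{\gamma-1}v_3)^\gamma$ gives $v_3\to\lambda^\gamma$. Thus $v_2/v_3\to\lambda^{-\gamma}=C_\gamma$. ∎

### A.5 Proof of Corollary 1

Apply Theorem 2 with $a_j=p_j/(1-p_1)$ and $b_j=p_j(\tau_1-\tau_j)/\mathrm{Reg}(p)$. Almost surely on $L$,
$$\liminf_t\Big(\frac{1-x_1^{(t)}}{1-p_1}-C_\gamma\frac{\mathrm{Reg}(x^{(t)})}{\mathrm{Reg}(p)}\Big)\le0 .$$
An index of at least $2$ implies $x_1^{(t)}\le1/2$. Together with $\Pr[L]>0$, this gives the first claim.

For the second claim, let $\gamma_0=(\ln4)/\varepsilon$ and $\tau_1=4$. Choose $\rho_2>\rho_3$ in $[1-2\varepsilon,1-\varepsilon]$. Add $\lceil3\cdot4^{\gamma_0}\rceil$ *weak* players with distinct values $\rho_j\in[1/4,1/2]$. The uniform distribution on the top three has regret at most $2\varepsilon\tau_1$.

If $2\le\gamma\le\gamma_0$, the weak players hold at least half of $p$, so $\mathrm{Reg}(p)\ge\tau_1/4$. Since $C_\gamma\le4$, the first claim gives the bound $\tau_1/32$.

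If $\gamma>\gamma_0$, consider the event $L_0$. On it, eventually $w_j\le\rho_2^\gamma w_1$ for all $j\ge2$. By (1), $\limsup_ty_j^{(t)}\le\rho_2^\gamma\le1/4$. Since eventually $x_1\le1/2$, the top three hold at most $3/4+o(1)$ of the stake. The regret is then at least $\tau_1/8-o(1)$. ∎

### A.6 Proof of Theorem 3

Let $x^*$ be sustained by $\nu\notin\{\delta_0,\delta_1\}$. Put $u_i=x_i^*/x_1^*$ and $e_i=G_i'(u_i)$.

**Lemma 6.** *The numbers $e_1,\dots,e_n$ are positive and distinct.*

*Proof.* Let $\varphi(r)=\int(\lambda+(1-\lambda)r)^\gamma d\nu$ and $r_i=u_i/\rho_i$. Then $G_i(u)=\rho_i^\gamma\varphi(u/\rho_i)$. The equation $G_i(u_i)=u_i$ reads $\rho_i^{\gamma-1}=r_i/\varphi(r_i)$. Since the types are distinct, so are the $r_i$. The same equation gives $e_i=e(r_i)$, where $e(r)=r\varphi'(r)/\varphi(r)$.

Draw $\lambda$ from the law proportional to $(\lambda+(1-\lambda)r)^\gamma d\nu$, and let
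$$\xi=\frac{(1-\lambda)r}{\lambda+(1-\lambda)r}\in[0,1].$$
Differentiation gives
$$e(r)=\gamma\,\mathbb E[\xi],\qquad re'(r)=\gamma^2\,\mathrm{Var}(\xi)+\gamma\,\mathbb E[\xi(1-\xi)].$$
Since $\nu\notin\{\delta_0,\delta_1\}$, both quantities are positive. So $e$ is positive and strictly increasing. ∎

Define
$$\kappa_i=\frac{e_i^{\,n-1}}{\prod_{j\ne i}(e_i-e_j)},\qquad c(\sigma)=\sum_i\frac{\kappa_i\sigma_i}{u_i}.$$
Compare leading coefficients in the Lagrange interpolation of the monomials of degree at most $n-1$ at the nodes $e_i$. This gives
$$\sum_i\kappa_i=1,\qquad\sum_i\kappa_ie_i^{-l}=0\quad(1\le l\le n-1).\tag{3}$$
In particular, $c(x^*)=x_1^*>0$.

The *controller for $x^*$* plays $\nu$ in unit $c(\sigma)$ when $c(\sigma)>0$, and sets $\alpha_t=1$ otherwise. Near $x^*$, its winner law is the smooth map
$$W_i(x)=\frac{G_i(x_i/c(x))}{\sum_jG_j(x_j/c(x))},$$
and $W(x^*)=x^*$.

**Lemma 7.** *The derivative $DW(x^*)$ is nilpotent.*

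*Proof.* Write a perturbation of $x^*$ as $(x_i^*f_i)_i$, with $f\in\mathbb R^n$. To first order, $x_i/c(x)$ changes by the relative amount $f_i-\kappa\cdot f$. Since $G_i(u_i)=u_i$, the numerator of $W_i$ changes by the relative amount $e_i(f_i-\kappa\cdot f)$. In these coordinates, $DW(x^*)$ is therefore the map
$$(Mf)_i=e_i(f_i-\kappa\cdot f)-\sum_jx_j^*e_j(f_j-\kappa\cdot f).$$

By Lemma 6 and the Vandermonde determinant, the vectors $f^{[l]}=(e_i^{-l})_i$ for $0\le l\le n-1$ form a basis. By (3), $Mf^{[0]}=0$. For $l\ge1$, again by (3), $Mf^{[l]}$ equals $f^{[l-1]}$ plus a multiple of $f^{[0]}$. So $M$ is strictly triangular in this basis. ∎

The tangent space of the simplex is invariant under $DW(x^*)$. A nilpotent map has arbitrarily small operator norm for a suitable inner product. So we can choose an inner-product norm on the tangent space with $\|DW(x^*)\|\le1/4$. On a small closed ball $B$ around $x^*$, contained in the interior of the simplex and in $\{c>0\}$, we then have $\|DW\|\le1/2$. Hence
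$$\|W(x)-x^*\|\le\tfrac12\|x-x^*\|\qquad(x\in B).\tag{4}$$

**Lemma 8.** *Suppose that (4) holds on a ball $B$ of radius $R$ around $x^*$. Start the controller within distance $R/2$ of $x^*$, with total stake $S$. Then, with probability $1-O(1/S)$, the shares stay in $B$ forever and converge to $x^*$. The implied constant depends only on $R$ and the norm.*

*Proof.* Let $I^{(t)}$ be the indicator vector of the winner, so that
$$x^{(t+1)}-x^{(t)}=\frac{I^{(t)}-x^{(t)}}{S^{(t)}+1}.$$
Put $V_t=\|x^{(t)}-x^*\|^2$. On $B$, inequality (4) gives $2\langle x-x^*,W(x)-x\rangle\le-\|x-x^*\|^2$. Expanding the square, until the first exit from $B$ we have
$$V_{t+1}\le V_t-\frac{V_t}{S^{(t)}+1}+N_t+\frac{K}{(S^{(t)}+1)^2}.$$
Here $K$ is a constant, and $N_t$ is a martingale difference with $|N_t|\le K/(S^{(t)}+1)$. Set $N_t=0$ after the exit.

We have $\sum_t(S^{(t)}+1)^{-2}\le1/S$. If $K/S\le R^2/4$, an exit requires a partial sum of the $N_t$ to exceed $R^2/2$. By Doob's inequality, this has probability at most $4K^2/(R^4S)$.

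The series $\sum_tN_t$ converges almost surely. On paths without an exit, the displayed inequality then shows that $V_t$ converges and that $\sum_tV_t/(S^{(t)}+1)<\infty$. Hence $V_t\to0$. ∎

This proves the first claim of Theorem 3 when $\nu\notin\{\delta_0,\delta_1\}$, with $O$ the open ball of radius $R/2$. If $\nu=\delta_1$, then $x=p$, and $\alpha_t\equiv1$ suffices.

*Uniform vectors.* Fix a nonempty set $U$ of players. For $\zeta\in(0,\zeta_0]$, with $\zeta_0$ small, each equation $(\zeta\rho_i+v)^\gamma=v$ has two positive roots. They are continuous in $\zeta$, and tend to $0$ and $1$ as $\zeta\to0$. Let $v_i(\zeta)$ be the larger root if $i\in U$, and the smaller root otherwise.

Let $x(\zeta)$ be the share vector proportional to $v(\zeta)$. Dividing the $i$-th equation by the first shows that $x(\zeta)$ is sustained by the point mass at $\zeta/(\zeta+v_1(\zeta))\in(0,1)$. As $\zeta\to0$, it tends to the uniform vector on $U$.

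Let $W_\zeta$ be the winner map of the controller for $x(\zeta)$. Its coefficients are continuous in $\zeta$, so $DW_\zeta(x)$ is jointly continuous near the curve. Hence each parameter value has a neighborhood $J$, a norm and a radius $R$ such that, for all $\zeta,\zeta'\in J$:

- (4) holds for $W_\zeta$ on the ball of radius $R$ around $x(\zeta)$;
- this ball has Euclidean diameter at most $\zeta$;
- $\|x(\zeta')-x(\zeta)\|<R/2$.

Each interval $[2^{-m-1}\zeta_0,2^{-m}\zeta_0]$ is compact. We can therefore choose $\zeta_0>\zeta_1>\dots\to0$ so that any two consecutive terms lie in a common $J$. For $l\ge1$, let $B_l$ be the ball around $x(\zeta_l)$ given by the neighborhood that contains $\zeta_{l-1}$ and $\zeta_l$. Let $O_l$ be the concentric open ball of half the radius, so that $x(\zeta_{l-1})\in O_l$. By Lemma 8, choose $S_l$ so that controller $l$, started in $O_l$ with total stake at least $S_l$, fails with probability at most $\varepsilon2^{-l}$.

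Start in $O=O_1$ with total stake at least $S_1$. In stage $l$, run controller $l$ for at least one round, and until the shares lie in $O_{l+1}$ and the total stake is at least $S_{l+1}$. Unless the controller fails, the stage stays in $B_l$. It also ends in finite time, because the controller converges to $x(\zeta_l)\in O_{l+1}$.

With probability at least $1-\varepsilon$, no stage fails. The balls $B_l$ shrink to the uniform vector on $U$, so the shares converge to it. This policy is deterministic.

*Arbitrary initial profiles.* Set $\alpha_t=1$ until the shares lie in $O$ and the total stake is at least $S_0$. Then switch to the policy above. Some finite sequence of winners reaches this region, and every finite sequence has positive probability. ∎

### A.7 Proof of Theorem 4

Let $E$ be the event that the shares converge to the uniform vector on $U$. Put $\bar\rho=\max_i\tau_{i+1}/\tau_i$ and $\theta=(1+\bar\rho)/2$.

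Consider consecutive members $i<j$ of $U$, and the first round, if any, in which $\sigma_j/\sigma_i\le\tau_j/\tau_i$. In that round, $\theta\sigma_i-\sigma_j\ge(\theta-\bar\rho)s$. The event $E$ requires $\sigma_j>\theta\sigma_i$ later. By Lemma 4, this has conditional probability at most $e^{-\eta's}$, where $\eta'=\eta(\theta,\gamma)(\theta-\bar\rho)$.

It remains to bound the probability of the part $E'$ of $E$ on which no such round occurs for any consecutive pair. On $E'$ we always have $\tau_i/\sigma_i>\tau_j/\sigma_j$ for $i<j$ in $U$. Hence
$$\frac{z_i^{(t)}}{\sigma_i^{(t)}}\ge\frac{z_j^{(t)}}{\sigma_j^{(t)}}\qquad\text{for all }t\text{ and all }i<j\text{ in }U.\tag{5}$$

We now realize the process with independent exponential variables $X_{i,l}$ of mean one, for all players $i$ and all $l\ge0$. They are also independent of the policy's coins. Player $i$ has a clock, which starts at $X_{i,0}$ and is reset to $X_{i,l}$ after her $l$-th win.

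In round $t$, after $\alpha_t$ is chosen, clock $i$ runs down at speed $(z_i^{(t)})^\gamma$. The round lasts for the time $\Delta_t$ until some clock reaches zero, and the owner of that clock wins. By memorylessness, given the past, the remaining clock values are again independent exponentials of mean one. So the winners have the law prescribed by the policy.

On $E'$, each $i\in U$ wins infinitely often. She uses up $X_{i,l}$ during exactly those rounds in which her stake is $s+l$. Therefore
$$T_i:=\sum_{l\ge0}\frac{X_{i,l}}{(s+l)^\gamma}=\sum_t\Delta_t\Big(\frac{z_i^{(t)}}{\sigma_i^{(t)}}\Big)^\gamma .$$
By (5), $T_i\ge T_j$ for all $i<j$ in $U$. The variables $T_i$, $i\in U$, do not depend on the policy. They are independent, identically distributed and atomless, and they are almost surely finite because $\gamma>1$. So this order has probability $1/k!$, which proves the upper bound.

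Finally, let $n=k=2$, and let $x(\zeta_1)$ be the center of the set $O$ constructed in Section A.6 for $U=\{1,2\}$. The larger root of $(\zeta\rho+v)^\gamma=v$ decreases with $\rho$, so $x_2(\zeta_1)>1/2$.

Play $\alpha_t=0$ until some share first reaches $x_2(\zeta_1)$. This happens almost surely by Rubin's theorem. By symmetry, the share belongs to player 2 with probability $1/2$. The overshoot is at most $1/(2s)$. For any $\varepsilon>0$ and all large $s$, the profile then satisfies the hypothesis of Theorem 3. The success probability is thus at least $(1-\varepsilon)/2$. ∎
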